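# Minimum Frobenius Norm Deep Networks Overfit Benignly on Sparse Compositional Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks of unlimited width are known to learn sparse compositional functions when the product of their Frobenius norms is kept below the level needed to fit label noise. We show that they still learn when they fit the noise exactly. The inputs are uniform on a sphere in $\mathbb R^d$, the noise is Gaussian, and $d^{2+\varepsilon}\le n\le\exp(d^{\iota})$ for a small constant $\iota$. Suppose that the target is approximated by a network of norm well below $\sqrt{n/d}$. Then the clipped excess risk of every interpolating network of nearly minimal norm tends to zero, both for all superpolynomial $n$ and for $n=d^\gamma$ with $\gamma$ not an integer. The depth may grow with $d$. In particular, binary trees of Lipschitz functions on all $d$ coordinates are learned by interpolation from $d^{O(\log d)}$ noisy samples. The proof determines the trade-off between norm and training error, including its leading constant, which depends neither on the depth nor on the target.

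## 1 Introduction

Sparse compositional structure is a leading explanation of why deep networks escape the curse of dimensionality [1, 2]. Huang, Fiorito, Rosasco and Poggio [3] carried this explanation into the overparameterized regime. They measure a network by the product $\kappa$ of the Frobenius norms of its layers, and prove that least squares under the constraint $\kappa\le K$ learns compositional targets at every sufficiently large width.

Their motivation for using a norm is the bias of training towards interpolating solutions of small norm. Their theorem, however, takes $K$ too small for noisy labels to be interpolated. They leave the behavior of the minimum norm interpolant, and its relation to Tikhonov regularization, as an open problem [3, Section 4.1].

There are two obstacles. At the interpolation threshold the Rademacher complexity is of order one, so an estimate that loses a constant factor cannot give consistency. Also, with more than one hidden layer the norm ball is not convex, and the minimizer has neither a closed form nor a dual description.

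We solve the problem for spherical inputs in high dimension.

- We show that fitting a fraction $\tau$ of the noise, on top of the target, costs norm at most $(\tau+o(1))/G$. Here $G$ is the Gaussian complexity of the high-degree part of a single neuron.
- We prove a generalization bound with the same constant $G$ for all deep networks, of any width.
- We deduce that minimum norm interpolation is benign, as is the whole regularization path once the training error has reached the noise level. This covers multi-index models, binary trees, and general compositional graphs with a growing number of levels.

Section 2 discusses earlier work. Section 3 treats the cost of fitting noisy labels, and Section 4 the risk. Proofs are in the appendices.

## 2 Related work

**Norm-based complexity.** Width-independent bounds in terms of Frobenius norms were proved in [4, 5], and we use the layer-by-layer peeling introduced there. The associated function spaces are studied in [6, 7]. The view of a first layer as a choice of Hilbert space, which underlies Lemma 6, appears in [6]. Bubeck et al. [8] bound the weights that a shallow network needs for memorization, up to logarithmic factors. We need the leading constant.

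**Benign overfitting.** The phenomenon is well understood for linear models [9–12]. It is also known for kernels on the sphere with polynomially many samples [13], where only the low-degree part of the target is learned. Our strategy of matching a sharp uniform bound with a sharp estimate of the minimal norm is due to Koehler, Zhou, Sutherland and Srebro [10, 14]. Their proofs use Gaussian features and Gordon's theorem, which are unavailable here.

For nonlinear networks that learn their features, results such as [15, 16] concern one hidden layer and $d\gg n$. In one dimension, overfitting is not benign [16, 17]. Deep linear networks are treated in [18], and conditions for the stability of deep ReLU interpolants in [19]. We are not aware of an earlier benign overfitting theorem for minimum Frobenius norm, fully connected ReLU networks with several hidden layers.

**Disorder chaos.** Our construction averages many nearly orthogonal neurons, each almost maximally correlated with the noise. To produce them we alternate two tools from spin glass theory: Chatterjee's log-convexity argument [20], and a differential inequality for overlaps in the style of Latała [21, Section 1.4].

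## 3 Fitting noisy labels with Frobenius norm-constrained NNs

### 3.1 Networks and their norm

Let $\sigma(t)=\max\{t,0\}$, let $\chi_B$ denote clipping to $[-B,B]$, and put $\tilde x=(x,1)$. A network of depth $D\ge1$ and its norm are
$$
f_\theta(x)=A_D\,\sigma\big(A_{D-1}\cdots\sigma(A_0\tilde x)\big),\qquad \kappa(\theta)=\prod_{\ell=0}^D\|A_\ell\|_F. \tag{1}
$$
The networks of [3] have biases in all layers, and their norm is by definition that of an augmented network of the form (1). Conversely, scaling the hidden layers of (1) up and the output layer down gives a network in the sense of [3] with norm arbitrarily close to $\kappa(\theta)$. Our results therefore hold in both parametrizations.

The minimum of $\sum_\ell\|A_\ell\|_F^2$ over rescalings of (1) is $(D+1)\kappa^{2/(D+1)}$. Thus minimizing $\kappa$ also describes weight decay.

### 3.2 The norm needed to fit noise

Fix $\varepsilon\in(0,1/4]$. The positive constants $\iota,c,C,d_0$ below depend only on $\varepsilon$, and we assume $d\ge d_0$. *With high probability* means with probability at least $1-d^{-c}$.

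**Assumption 1.** The inputs $x_1,\dots,x_n$ are independent and uniform on the sphere of radius $\sqrt d$. The labels are $y_i=f_*(x_i)+\xi_i$, where $|f_*|\le1$ and the $\xi_i$ are independent standard Gaussians, independent of the inputs. The sample size satisfies $d^{2+\varepsilon}\le n\le\exp(d^\iota)$.

**Assumption 2.** Some network $f_0=f_{\theta_0}$ of depth $D$ and width $W_0$ satisfies
$$
\|f_0-f_*\|_{L^2}\le d^{-\varepsilon},\qquad \max\{1,\kappa(\theta_0)\}\le d^{-\varepsilon D}\sqrt{n/d}.
$$

Assumption 2 implies $D\le\log n$. We write $\langle v,v'\rangle_n=\frac1n\sum_iv_iv_i'$ and $\|v\|_n^2=\langle v,v\rangle_n$, identifying a function with its values on the sample.

Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. Define $k$ by
$$
N_k<n\,d^{\varepsilon}\le N_{k+1},
$$
so that $k\asymp\log n/\log d$. Call $n$ *resonant* if $n<N_kd^{\varepsilon}$, that is, if $n$ is within a factor $d^\varepsilon$ of $N_k$.

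For $w\in\mathbb R^{d+1}$ put $\sigma_w(x)=\sigma(w\cdot\tilde x)$. Let $\phi_w$ be $\sigma_w$ minus its $L^2$ projection onto the polynomials of degree at most $k$. Set
$$
G=\mathbb E\sup_{\|w\|=1}|\langle\xi,\phi_w\rangle_n|,\qquad
\omega=d^{-c}+\mathbf 1\{n\text{ resonant}\}\sqrt{\frac{\log k}{k}}.
$$
By Lemma 3, $G$ is within a factor $d^\iota$ of $\sqrt{d/n}$.

**Theorem 1 (Cost of fitting noise).** *Under Assumptions 1 and 2, the following holds with high probability. For every $\tau\in[0,1]$ there is a network of depth $D$ and width at most $W_0+n+3$ such that*
$$
f_\theta(x_i)=f_*(x_i)+\tau\xi_i\quad\text{for all }i,\qquad G\kappa(\theta)\le\tau+d^{-c}.
$$

**Network construction.** One neuron can reach correlation $G$ with the noise through its high-degree part. We resample a small fraction of the data, select a nearly optimal neuron, and average over the resampling. The parts of these neurons that are orthogonal to the noise cancel, and the average is close to $G\xi_i$ at $x_i$. The low-degree parts and the remaining error are then removed at negligible cost.

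### 3.3 Sparse compositional targets

Consider a directed acyclic graph with levels $0,\dots,L$, at most $V$ nodes per level, edges between consecutive levels, and one output node. A node at level $0$ computes $\chi_1(a\cdot x)$ for a unit vector $a$, for instance a clipped coordinate. Fix $\alpha\in(0,1]$, $M\ge1$ and $t_0\in\mathbb N$. Every other node applies to its parents a function of one of two types:

- a function $g:[-1,1]^t\to[-1,1]$ with $t\le t_0$ and $|g(z)-g(z')|\le M\|z-z'\|_\infty^\alpha$;
- a function $\chi_1(a\cdot z)$ with $\|a\|_1\le M$ and any number of inputs.

Nodes of higher smoothness are covered by $\alpha=1$.

**Proposition 1.** *There is $C_0=C_0(t_0,\alpha)$ such that the function $f_*$ computed by such a graph satisfies Assumption 2 whenever $D\ge L+1\ge2$ and*
$$
\log n\ge C_0\,\alpha^{-L}L\big(L\log(2M)+\log(Vd)\big)+D\log d.
$$

## 4 Statistical analysis of minimum norm interpolation

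Let $\widehat{\mathcal R}(f)=\|f-y\|_n^2$. As in [3], predictions are clipped to the range of the target, so the excess risk is
$$
\mathcal E(f)=\mathbb E_x\big(\chi_1(f(x))-f_*(x)\big)^2.
$$

**Theorem 2 (Generalization with the sharp constant).** *Let Assumption 1 hold and $D\le\log n$. With high probability, every network of depth $D$ and any width satisfies*
$$
c\,\mathcal E(f_\theta)^3\le\sqrt{\widehat{\mathcal R}(f_\theta)}+G\kappa(\theta)-1+C\omega .
$$

Fix a width $W$ with $W_0+n+3\le W\le\infty$. Let $K(R)$ be the infimum of $\kappa(\theta)$ over the networks of depth $D$ and width at most $W$ with $\widehat{\mathcal R}(f_\theta)\le R$.

**Theorem 3 (Benign overfitting).** *Under Assumptions 1 and 2, the following holds with high probability.*

1. *For every $R\ge0$, we have $\big|G\,K(R)-(1-\sqrt R)_+\big|\le C\omega$.*
2. *For every $\delta\in[0,1]$, each network of depth $D$ with $\widehat{\mathcal R}(f_\theta)\le1+\delta$ and $\kappa(\theta)\le(1+\delta)K(\widehat{\mathcal R}(f_\theta))$ satisfies*
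$$
\mathcal E(f_\theta)\le C(\delta+\omega)^{1/3}.
$$

*In particular, every interpolant of minimal norm has excess risk at most $C\omega^{1/3}$.*

**Sample size.** The bound is a negative power of $d$ when $n$ is not resonant. This includes $n=d^\gamma$ for each non-integer $\gamma>2$, once $\varepsilon$ is small enough. For every admissible $n$ the bound is at most $C(d^{-c/3}+(\log k/k)^{1/6})$. It therefore tends to zero for all superpolynomial sample sizes in our range.

**The role of depth.** Depth determines which targets satisfy Assumption 2. By part 1, it does not change the leading cost of fitting noise.

**Remark 1 (Representative settings).**

*(Binary tree)* Take Lipschitz nodes with $M$ fixed, $L=\log_2d$ and $D=L+1$. For a suitable constant $C_1$ and every $n$ between $d^{C_1\log d}$ and $\exp(d^\iota)$, the minimum norm interpolant has excess risk $O((\log\log d/\log d)^{1/6})$. For non-resonant $n$ the risk is $O(d^{-c})$. The bound of [3] for the tuned, non-interpolating estimator decays like $n^{-c/\log d}$ with a prefactor polynomial in $d$, so it needs a sample size of the same form.

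*(Constant number of levels)* Fix $L$ and $D\ge L+1$, and let $V$ and $M$ be polynomial in $d$. Interpolation is then benign at $n=d^\gamma$ for every sufficiently large non-integer $\gamma$. Multi-index models are the case $L=1$.

*(Quadratic feature)* Let $f_*(x)=\chi_1(x^\top Bx)$ with $B$ symmetric and $\|B\|_F\le1$. Diagonalize $B$, and approximate $t^2$ on $[-\log d,\log d]$ by a shallow network of norm $O(\log^2d)$. This gives $\kappa(\theta_0)=O(\sqrt d\log^2d)$ at depth $2$. Hence every non-integer $\gamma>2$ is covered, for a model with order $d^2$ parameters.

### 4.1 Discussion

**From Tikhonov regularization to interpolation.** A minimizer of $\widehat{\mathcal R}+\lambda\kappa$ has the least norm among networks with no larger training error. Comparison with $f_0$ shows that its training error is at most $1+d^{-c}+\lambda\kappa(\theta_0)$. Theorem 3 therefore gives excess risk at most $C(\lambda\kappa(\theta_0)+\omega)^{1/3}$, simultaneously for all $\lambda>0$. The bound does not deteriorate as $\lambda\to0$.

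**Limitations.** Unlike the bounds of [3], ours are not distribution-free: we use rotation invariance and Gaussian noise. They concern the clipped risk of global near-minimizers, and say nothing about how to find them. The exponents are small and have not been optimized. At a fixed integer $\gamma$ we obtain only the bound $C(\log\gamma/\gamma)^{1/6}$. The range $n\le d^2$ is not covered.

## 5 Conclusion

In the setting studied here, a deep network needs no explicit norm constraint to exploit compositional structure. Choosing the interpolant of least Frobenius norm suffices, even with noisy labels. Fitting the noise uses almost all of that norm, and Theorem 2 shows that a constant error away from the sample would require a constant factor more.

## Appendix A. Basic properties

Put $\eta=\varepsilon/10^4$ and $T=d^\iota\ge\log n$. The notation $\tilde O(\cdot)$ hides a factor $T^{C}$, and $\Lambda$ stands for a factor $T^{Ck}$. In both, $C$ is absolute and may change from line to line. We choose $\iota$ last, so small that these finitely many factors are at most $d^{\eta/10}$ and $d^{\eta k/10}$ respectively.

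A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$. An example is $e^{-cT^2}$. All our function classes are separable in the uniform norm, so suprema may be taken over countable subsets.

### A.1 Sums of networks

**Lemma 1.** *A sum of networks of depth $D$ with norms $\kappa_j$ is a network of depth $D$ with norm $\big(\sum_j\kappa_j^{2/(D+1)}\big)^{(D+1)/2}$. Its width is at most the sum of the widths.*

*Proof.* Rescale the $j$th network so that each of its matrices has norm $\kappa_j^{1/(D+1)}$, and run the networks in parallel. Squared Frobenius norms add in each layer. ∎

### A.2 Spherical harmonics

We use the following standard facts [22]. The sequence $N_j$ is increasing, with $(d/j)^j\le N_j\le d^j$ for $1\le j\le d$. Uniformly for $j\le d^{1/3}$, we have $N_j\sim d^j/j!$.

Let $U$ be a coordinate of a uniform point of $S^{d-2}$. The Gegenbauer polynomials are
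$$
Q_j(q)=\mathbb E\big(q+\mathrm i\sqrt{1-q^2}\,U\big)^j. \tag{2}
$$
With $h_j(t)=\sqrt{N_j}\,Q_j(t/\sqrt d)$, unit vectors $u,u'$ satisfy
$$
\mathbb E_x\,h_j(u\cdot x)h_l(u'\cdot x)=\delta_{jl}Q_j(u\cdot u').
$$

The complex number in (2) has squared modulus at most $\min\{1,q^2+U^2\}$. Hence $|Q_j|\le1$ and
$$
|Q_j(q)|\le q^2+\tfrac1{d-1}\quad(j\ge2),\qquad |Q_j(q)|\le C(|q|+d^{-1/2})^3\quad(j\ge3). \tag{3}
$$
The same bound gives $|h_j|\le(2T)^j$ on $[-T,T]$ for $j\le T$.

The estimates on $N_j$ imply $2\le k\le T-1$. They also imply
$$
\Lambda\max\Big\{\frac d{\sqrt n},\frac{d\sqrt{N_k}}n\Big\}\le d^{-\varepsilon/8}. \tag{4}
$$
Indeed, for $k=2$ the maximum is at most $d^{-\varepsilon/2}$. For $k\ge3$ it is at most $d^{1+\varepsilon}N_k^{-1/2}\le d^{-k/16}$.

Write a unit vector of $\mathbb R^{d+1}$ as $w=(u\cos\vartheta,\sin\vartheta)$, with $u\in S^{d-1}$ and $|\vartheta|\le\pi/2$. Then
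$$
\sigma_w(x)=\sum_{j\ge0}c_j(\vartheta)h_j(u\cdot x),\qquad
\phi_w(x)=\phi_\vartheta(u\cdot x):=\sum_{j>k}c_j(\vartheta)h_j(u\cdot x).
$$
Since $\mathbb E\,\tilde x\tilde x^\top=I$, we have $\sum_jc_j^2\le1$, and $w\mapsto\sigma_w$ is $1$-Lipschitz into $L^2$.

**Lemma 2.** *For $2\le j\le d^{1/3}$ we have $\sup_\vartheta|c_j(\vartheta)|\le Cj^{-5/4}$. If $j$ is also even, then $|c_j(0)|\ge cj^{-5/4}$.*

*Proof.* We use Sonin's energy argument. Let $a(t)=1-t^2/d$, and let $\varpi\propto a^{(d-3)/2}$ be the density of $u\cdot x$. Put $m_1=j(j+d-2)/d$ and $m_2=(j-1)(j+d-1)/d$, both of order $j$. The Gegenbauer equation $ah_j''-\frac{d-1}dth_j'+m_1h_j=0$ gives
$$
(a\varpi h_j')'=-m_1\varpi h_j,\qquad (a^2\varpi h_j'')'=-m_2a\varpi h_j'.
$$
The function $y(t)=\mathbb E\,\sigma(u\cdot x-t)h_j(u\cdot x)$ vanishes for $|t|\ge\sqrt d$. For $|t|<\sqrt d$, integrating the two identities gives
$$
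y''=\varpi h_j,\qquad y'=-\frac{a\varpi h_j'}{m_1},\qquad y=\frac{a^2\varpi h_j''}{m_1m_2}.
$$
Thus $ay''+\frac{d-1}dty'+m_2y=0$, and $(m_2y^2+ay'^2)'=-2ty'^2$. It follows that
$$
y(t)^2\le y(0)^2+y'(0)^2/m_2 .
$$
By (2), $h_j(0)^2\asymp((j-1)!!)^2/j!\asymp j^{-1/2}$ for even $j$, and similarly $h_j'(0)^2\asymp j^{1/2}$ for odd $j$. Also $h_j''(0)=-m_1h_j(0)$ and $\varpi(0)\asymp1$. So the right side is of order $j^{-5/2}$, and for even $j$ it equals $y(0)^2$. Finally, $c_j(\vartheta)=y(-\tan\vartheta)\cos\vartheta$. ∎

### A.3 The complexity of one neuron

Let $s=\lceil2d/T^2\rceil$, and let $X_I$ be the matrix with rows $x_i$, $i\in I$. Let $\Omega$ be the event that
$$
\max_{|I|\le2s}\big\|X_IX_I^\top/d-\mathrm{Id}\big\|_{\rm op}\le\tfrac1{100},\qquad \max_i|\xi_i|\le T,\qquad \big|\|\xi\|_n^2-1\big|\le d^{-1/2}.
$$
By the restricted isometry theorem [23, Theorem 5.65], the first condition holds with probability at least $1-2e^{-cd}$ as soon as $d\ge Cs\log n$. So $\mathbb P(\Omega^c)$ is negligible.

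On $\Omega$, for every unit vector $u$, the set $I_u=\{i:|u\cdot x_i|>T\}$ satisfies
$$
|I_u|<s,\qquad \sum_{i\in I_u}(u\cdot x_i)^2\le2d. \tag{5}
$$
Indeed, the sum of $(u\cdot x_i)^2$ over any $s$ indices is at most $1.01d<sT^2$.

For $z=(x,\xi)$ define
$$
b_{\vartheta,u}(z)=\chi_T(\xi)\,\phi_\vartheta(\chi_T(u\cdot x)),\qquad H_\vartheta(u)=\frac1n\sum_ib_{\vartheta,u}(z_i),\qquad Z_\vartheta=\sup_uH_\vartheta(u).
$$
Then $|b|\le\Lambda$. By Markov's inequality for polynomials, $b$ is $n$-Lipschitz in $(\vartheta,u)$. For fixed $(\vartheta,u)$, clipping changes $\xi\phi_\vartheta(u\cdot x)$ negligibly in $L^2$, so $\mathbb Eb^2\le2$.

The effect of clipping is also small uniformly. On $\Omega$, (3) and (5) give $\sum_{i\in I_u}|h_j(u\cdot x_i)|\le3\sqrt{N_j}$ for $j\ge2$. The corresponding sums for $h_0$, $h_1$ and $\sigma_w$ are $O(d)$. Since $N_k\le nd^{\varepsilon}$ and $\Lambda d\le\sqrt n$, we obtain
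$$
\mathbb E\sup_{\vartheta,u}\big|\langle\xi,\phi_w\rangle_n-H_\vartheta(u)\big|=\tilde O\big(d^{1/4}n^{-1/2}\big). \tag{6}
$$
Here $\Omega^c$ contributes negligibly by Cauchy–Schwarz. The same bound holds with $h_k$ in place of $\phi_\vartheta$.

**Lemma 3.**

*(a) We have $ck^{-3/4}\sqrt{d/n}\le G\le T\sqrt{d/n}$.*

*(b) Some deterministic $\vartheta$ satisfies $\mathbb E|Z_\vartheta-G|=\tilde O(d^{-1/4}G)$.*

*(c) We have $\mathbb E\sup_u\big|\frac1n\sum_i\xi_ih_k(u\cdot x_i)\big|\le C\sqrt{d\log k/n}$.*

*Proof.* (a) Bernstein's inequality on an $n^{-2}$-net gives $\mathbb E\sup_{\vartheta,u}|H_\vartheta(u)|\le C\sqrt{d\log n/n}$. With (6), this proves the upper bound.

For the lower bound take $\vartheta=0$, and choose $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. By (3) and Lemma 2, the corresponding functions $\phi_w$ have squared $L^2$ distances at least $\sum_{j>k}c_j(0)^2\ge ck^{-3/2}$. By Hoeffding's inequality, with probability at least $1/2$ the squared empirical distances of their clipped versions differ from these by at most $\Lambda\sqrt{d/n}=o(k^{-3/2})$. Now apply Sudakov's minoration conditionally on the inputs, followed by (6).

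(b) Talagrand's inequality [24] states the following. If $Z$ is a supremum of sums of $n$ independent centered terms, each bounded by $B$ and of variance at most $v_0$, then
$$
\mathbb P\Big(|Z-\mathbb EZ|>C\sqrt{(nv_0+B\,\mathbb EZ)t}+CBt\Big)\le2e^{-t}.
$$
For $Z=nZ_\vartheta$ we have $nv_0+B\,\mathbb EZ\le3n$. The processes $H$ and $-H$ have the same law. A union bound over both signs and an $n^{-2}$-grid of angles therefore gives
$$
0\le\mathbb E\sup_{\vartheta,u}|H_\vartheta(u)|-\max_\vartheta\mathbb EZ_\vartheta=\tilde O(n^{-1/2}).
$$
Take a maximizing $\vartheta$. The claim follows from (6), (a) and the concentration of $Z_\vartheta$.

(c) Along great circles the sum is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality for such polynomials, its supremum is at most twice its maximum on a $1/(2k)$-net, which has size $(Ck)^d$. Clip using (6), and apply Bernstein's inequality for sums on this net. ∎

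## Appendix B. Proofs for Section 3

### B.1 Exact correction of residuals

For $v\in\mathbb R^n$, let $\|v\|_X$ be the infimum of $\sum_m|a_m|$ over representations $v_i=\sum_ma_m\sigma_{w_m}(x_i)$ with $\|w_m\|=1$. Its dual is
$$
\|\gamma\|_*=\sup_{\|w\|=1}\Big|\sum_i\gamma_i\sigma_w(x_i)\Big|.
$$
When $\|v\|_X$ is finite, compactness, Carathéodory's theorem and Lemma 1 show that $v$ is realized by a network of depth $1$, width $n+1$ and norm $\|v\|_X$.

**Lemma 4.** *On $\Omega$, every $v\in\mathbb R^n$ and every spherical harmonic $P$ of degree $1\le j\le k$ satisfy*
$$
\|v\|_X=\tilde O\big(\sqrt{n/d}\,\|v\|_n\big),\qquad \|P\|_X=\tilde O\big(\sqrt{N_j/d}\,\|P\|_{L^2}\big).
$$

The factor $d^{-1/2}$ comes from differentiating in the weight vector, as in [8].

*Proof.* Fix $\gamma\ne0$ with $\|\gamma\|_*\le1$.

**Step 1: the largest coordinates.** Let $I$ index the $s$ largest $|\gamma_i|$, and put $w=X_I^\top\gamma_I/(\sqrt d\,\|\gamma_I\|)$. Then $0.99\le\|w\|^2\le1.01$. Moreover, $\|X_Jw\|\le\sqrt d/100$ for every $J$ disjoint from $I$ with $|J|\le s$. Since $T\sqrt s/4$ lies between $0.35\sqrt d$ and $0.36\sqrt d$, fewer than $s$ indices outside $I$ have $|w\cdot x_i|>T/4$. Therefore
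$$
T\ge\sum_i\gamma_i\big[\sigma(w\cdot x_i-\tfrac T4)-\sigma(-w\cdot x_i-\tfrac T4)\big]\ge(0.99-0.36-0.01)\sqrt d\,\|\gamma_I\|.
$$
Hence $\|\gamma_J\|\le2T/\sqrt d$ whenever $|J|\le s$. By (5), every unit vector $u$ satisfies
$$
\sum_{i\in I_u}|\gamma_i|\,|u\cdot x_i|\le3T. \tag{7}
$$

**Step 2: the Fourier transform.** For $w\in\mathbb R^d$ let $\hat\gamma(w)=\sum_i\gamma_ie^{\mathrm iw\cdot x_i}$. The function $t\mapsto e^{\mathrm i\|w\|\chi_T(t)}$ is a constant of modulus one plus an integral of $\sigma(t-b)$ over $|b|\le T$. The integrating measure has total variation at most $2T\|w\|^2+2\|w\|$. Together with (7), this gives
$$
|\hat\gamma(w)|\le CT^2(1+\|w\|)^2.
$$
Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(t)=t$ on $[-1,1]$ and $|\psi(t)|\le|t|$. Write $\psi(t)=\int\hat\psi(r)e^{\mathrm irt}dr$. In the directional derivative $\partial_u\hat\gamma(w)$, replace $u\cdot x_i$ by $T\psi(u\cdot x_i/T)$. By (7),
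$$
\partial_u\hat\gamma(w)=\mathrm iT\int\hat\psi(r)\,\hat\gamma(w+ru/T)\,dr+O(T).
$$
Thus $\|\nabla\hat\gamma(w)\|\le CT^3(1+\|w\|)^2$.

**Step 3: averaging.** Let $1\le j\le2T$, $\hat x=x/\sqrt d$ and $w\sim N(0,\frac jdI)$. Then
$$
\mathbb E\|\nabla\hat\gamma(w)\|^2=d\sum_{i,l}\gamma_i\gamma_l\,(\hat x_i\cdot\hat x_l)\,e^{j(\hat x_i\cdot\hat x_l-1)}=d\sum_{m\ge0}\frac{e^{-j}j^m}{m!}\Big\|\sum_i\gamma_i\hat x_i^{\otimes(m+1)}\Big\|^2.
$$
The coefficient for $m=j-1$ is at least $1/(e\sqrt j)$. Hence
$$
\Big\|\sum_i\gamma_i\hat x_i^{\otimes j}\Big\|=\tilde O(d^{-1/2}). \tag{8}
$$
On $\Omega$ we have $|\hat x_i\cdot\hat x_l|\le1/100$ for $i\ne l$. For $j=\lceil\log n\rceil$, the left side of (8) is therefore at least $\|\gamma\|/2$. This proves the first claim by duality.

For the second, write $P=\langle A,\hat x^{\otimes j}\rangle$ with $A$ symmetric and traceless. Then
$$
\|A\|^2=\frac{d(d+2)\cdots(d+2j-2)}{j!}\,\|P\|_{L^2}^2\le2N_j\|P\|_{L^2}^2 .
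$$
Apply (8) and duality. ∎

### B.2 Resampling decorrelates the best neurons

Fix $\vartheta$ from Lemma 3(b) and drop it from the notation. Put $\beta=d^\eta\sqrt{d/n}$, so that $\beta\Lambda\le d^{-1/4}$ by (4). For a sample $S=(z_1,\dots,z_m)$ with $m\in\{n-1,n\}$, let $\mu_S$ be the probability measure on $S^{d-1}$ with density proportional to $\exp(\beta\sum_ib_u(z_i))$.

Let $(S,S')$ consist of independent pairs $(z_i,z_i')$ that are equal with probability $\rho$ and independent otherwise. Given $(S,S')$, draw $u_1,u_2,u_3$ from $\mu_S$ and $u_1',u_2',u_3'$ from $\mu_{S'}$, all independently. Denote the overall expectation by $\mathbb E_\rho$, and put
$$
q=u_1\cdot u_1',\qquad \Xi=\sum_{j>k}c_j^2Q_j .
$$
Under $\mathbb E_0$, the vectors $u_1$ and $u_1'$ are independent and uniform, by rotation invariance.

**Lemma 5.** *There is $\rho_*\in[1-d^{-\eta},1]$ such that, for both values of $m$:*

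*(a) $\mathbb E_{\rho_*}\Xi(q)\le d^{-\varepsilon/10}\,d/n$;*

*(b) $\mathbb E_{\rho_*}Q_j(q)\le d^{-\varepsilon/10}\,d/N_j$ for $1\le j\le k$;*

*(c) $|\mathbb E_{\rho_*}\psi-\mathbb E_0\psi|\le d^{-\varepsilon/10}$ for every $\psi=\psi(u_1,u_2,u_1',u_2')$ with $|\psi|\le\Lambda$.*

*Proof.* **Step 1: a differential inequality.** We claim that every bounded $\psi(u_1,u_2,u_1',u_2')$ satisfies
$$
\Big|\frac{\mathrm d}{\mathrm d\rho}\mathbb E_\rho\psi\Big|\le Cd^{1+2\eta}\sum_{a,a'\le3}\mathbb E_\rho\big|\psi\,\Xi(u_a\cdot u_{a'}')\big|+\frac{\Lambda d^{2+4\eta}}n\,\mathbb E_\rho|\psi|. \tag{9}
$$
Let $\langle\cdot\rangle_-$ denote averaging with respect to the measures built without the first pair. Adding a point $z$ to the first sample multiplies its density by
$$
\Delta_u(z)=\frac{e^{\beta b_u(z)}}{\langle e^{\beta b(z)}\rangle_-}=1+\beta\big(b_u(z)-\langle b(z)\rangle_-\big)+\beta^2e_u(z)+O(\beta^3\Lambda). \tag{10}
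$$
Here $|e_u|\le\Lambda$ and $e_u$ is even in $\xi$, while $b_u$ is odd. Define $\Delta'$ in the same way for the second sample. Differentiating the law of each pair gives
$$
\frac{\mathrm d}{\mathrm d\rho}\mathbb E_\rho\psi=m\,\mathbb E\Big\langle\psi\,\mathrm{Cov}_z\big(\Delta_{u_1}\Delta_{u_2},\Delta'_{u_1'}\Delta'_{u_2'}\big)\Big\rangle_- .
$$
The terms of order $\beta^3$ in the covariance vanish by parity, so it equals
$$
\beta^2\,\mathbb E_z\big(b_{u_1}+b_{u_2}-2\langle b_{u_3}\rangle_-\big)\big(b_{u_1'}+b_{u_2'}-2\langle b_{u_3'}\rangle_-\big)+O(\beta^4\Lambda).
$$
Up to a negligible error, $\mathbb E_zb_ub_{u'}=\Xi(u\cdot u')$. Take absolute values and restore the first pair. This costs only a constant factor, since $\Delta,\Delta'\in[1/2,2]$, and (9) follows.

**Step 2: iteration.** Let $p(\rho)=\mathbb P_\rho(|q|>d^{-0.36})$. By (3), $|\Xi(q)|\le Cd^{-1.08}$ when $|q|\le d^{-0.36}$. For $0\le\psi\le1$, (9) and (4) thus give
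$$
\frac{\mathrm d}{\mathrm d\rho}\mathbb E_\rho\psi\le\tfrac12\mathbb E_\rho\psi+d^2p(\rho).
$$
Gronwall's lemma yields
$$
\mathbb E_\rho\psi\le2\,\mathbb E_0\psi+2d^2\sup_{[0,\rho]}p. \tag{11}
$$
Let $M_\ell(\rho)=\mathbb E_\rho q^{2\ell}$. This is the expected inner product of the tensors $\int u^{\otimes2\ell}d\mu_S$ and $\int u^{\otimes2\ell}d\mu_{S'}$. By the Hoeffding decomposition, it is a polynomial in $\rho$ with nonnegative coefficients. So $M_\ell$ is nondecreasing, and Hölder's inequality with $M_\ell(1)\le1$ gives
$$
M_\ell(\rho^{0.9})\le M_\ell(\rho)^{0.9}. \tag{12}
$$
Also $M_\ell(0)\le(\ell/d)^\ell\le d^{-0.99\ell}$ for $\ell\le d^{1/100}$.

Let $J$ be the largest integer with $20^{2J}\le d^{1/100}$. Put $\ell_i=20^{2J-i}$, $\rho_0=d^{-2}$ and $\rho_{i+1}=\rho_i^{0.9}$. We show by induction that
$$
M_{\ell_i}(\rho_i)\le d^{-0.98\ell_i}\qquad(0\le i\le J).
$$
For $i=0$, (9) and $|\Xi|\le1$ give $M_\ell'\le\frac12d^2M_\ell$, so $M_{\ell_0}(\rho_0)\le2M_{\ell_0}(0)$.

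Suppose the bound holds for $i$. By (12), $M_{\ell_i}\le d^{-0.88\ell_i}$ on $[0,\rho_{i+1}]$. Markov's inequality gives $p\le d^{-0.16\ell_i}=d^{-3.2\ell_{i+1}}$ on this interval. By (11),
$$
M_{\ell_{i+1}}(\rho_{i+1})\le2d^{-0.99\ell_{i+1}}+2d^{2-3.2\ell_{i+1}}\le d^{-0.98\ell_{i+1}},
$$
which completes the induction.

Set $\rho_*=\rho_J$. Then $1-\rho_*\le2\cdot0.9^J\log d\le d^{-1/10^4}\le d^{-\eta}$. Since $\ell_J\ge d^{1/200}/20\ge T^2$, the function $p$ is negligible on $[0,\rho_*]$.

**Step 3: conclusion.** We have $\mathbb E_0Q_j(q)^2=1/N_j$ and $\mathbb E_0\Xi(q)^2\le1/N_{k+1}$, while $N_{k+1}\le n^2$. For $\rho\le\rho_*$ and $j\le k$, (11) therefore gives
$$
\mathbb E_\rho Q_j(q)^2\le3/N_j,\qquad \mathbb E_\rho\Xi(q)^2\le3/N_{k+1}.
$$
By (9) and Cauchy–Schwarz,
$$
|\mathbb E_{\rho_*}\psi-\mathbb E_0\psi|\le\Big(\frac{Cd^{1+2\eta}}{\sqrt{N_{k+1}}}+\frac{\Lambda d^{2+4\eta}}n\Big)\sup_{\rho\le\rho_*}(\mathbb E_\rho\psi^2)^{1/2}.
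$$
Both $\Xi(q)$ and $Q_j(q)$, for $j\ge1$, have mean zero under $\mathbb E_0$. The three claims now follow from (4), $N_{k+1}\ge nd^\varepsilon$ and $N_k/N_{k+1}\le2T/d$. ∎

### B.3 Proof of Theorem 1

**Step 1: the averaged neuron.** Form $\tilde S$ from $S=(z_1,\dots,z_n)$ by keeping each point with probability $\varrho=\sqrt{\rho_*}$ and resampling it otherwise. Let $\tilde{\mathbb E}$ be expectation over this operation, given $S$. Two conditionally independent copies of $\tilde S$ have the joint law used in $\mathbb E_{\rho_*}$. Define
$$
\nu=\tilde{\mathbb E}\,\mu_{\tilde S},\qquad F(x)=\int\phi(u\cdot x)\,d\nu(u).
$$

Let $\mu_-$ be the measure built from $\tilde z_2,\dots,\tilde z_n$. Put $\bar\phi_u(x)=\phi(\chi_T(u\cdot x))$ and
$$
F_-(x)=\tilde{\mathbb E}\int\phi(u\cdot x)\,d\mu_-(u),\qquad V_-(x)=\tilde{\mathbb E}\,\mathrm{Var}_{u\sim\mu_-}\bar\phi_u(x).
$$
These two functions are independent of $z_1$. Insert (10) for the point $\tilde z_1$. If this point was resampled, the first-order term has mean zero. Hence
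$$
F(x_1)=F_-(x_1)+\beta\varrho\,\xi_1V_-(x_1)+R_1,\qquad (\mathbb ER_1^2)^{1/2}\le\beta^2\Lambda, \tag{13}
$$
where $R_1$ includes the negligible clipping errors. By Lemma 5(a),
$$
\mathbb EF_-(x_1)^2=\mathbb E_{\rho_*}\Xi(q)\le d^{-\varepsilon/10}d/n.
$$
Next, $\mathbb E\,\mathrm{Var}_xV_-(x)=\mathbb E_{\rho_*}\psi$ for
$$
\psi=\tfrac14\mathrm{Cov}_x\big((\bar\phi_{u_1}-\bar\phi_{u_2})^2,(\bar\phi_{u_1'}-\bar\phi_{u_2'})^2\big).
$$
Rotation invariance gives $\mathbb E_0\psi=\mathrm{Var}_x\,\mathbb EV_-(x)=0$. By Lemma 5(c), $\mathbb E\,\mathrm{Var}_xV_-(x)\le d^{-\varepsilon/10}$.

Put $\Gamma=\beta\varrho\,\mathbb E_x\tilde{\mathbb E}\,\mathrm{Var}_{u\sim\mu_{\tilde S}}\bar\phi_u(x)$. By (10), $\Gamma$ differs from $\beta\varrho\,\mathbb E_xV_-(x)$ by at most $\beta^2\Lambda$. It is symmetric in the sample points, so (13) gives
$$
\big(\mathbb E\|F-\Gamma\xi\|_n^2\big)^{1/2}\le C\beta d^{-\varepsilon/20}=\tilde O(d^{-\eta}G). \tag{14}
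$$

**Step 2: the value of $\Gamma$.** Relative entropy is nonnegative, and a cap of radius $n^{-2}$ has normalized measure at least $n^{-3d}$. Therefore
$$
\int H\,d\mu_S\ge\frac1{n\beta}\log\int e^{n\beta H(u)}du\ge Z-\frac1n-\frac{3d\log n}{n\beta}=Z-\tilde O(d^{-\eta}G).
$$
Let $Y=\int H\,d\nu$, so that $Y\le Z$. A point that was resampled is independent of $\tilde S$ and contributes zero to $\mathbb EY$. Thus $\mathbb EY=\varrho\,\mathbb E\int H\,d\mu_S$, and $\mathbb E|Z-Y|=\tilde O(d^{-\eta}G)$. With (6) and Lemma 3(b), this gives
$$
\mathbb E\big|\langle\xi,F\rangle_n-G\big|=\tilde O(d^{-\eta}G). \tag{15}
$$
By Markov's inequality, (14) and (15), with high probability $\Omega$ holds and both $\|F-\Gamma\xi\|_n$ and $|\langle\xi,F\rangle_n-G|$ are at most $d^{-\eta/2}G$. On this event $|\Gamma-G|\le Cd^{-\eta/2}G$, so $\|F-G\xi\|_n\le Cd^{-\eta/2}G$. Lemma 4 yields
$$
\|F-G\xi\|_X\le d^{-c}.
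$$

**Step 3: removing the low degrees.** We have
$$
\Phi(x):=\int\sigma(u\cdot x\cos\vartheta+\sin\vartheta)\,d\nu(u)=c_0+\sum_{j=1}^kP_j(x)+F(x),
$$
where $P_j=c_j\int h_j(u\cdot x)\,d\nu(u)$. Clearly $\|\Phi\|_X\le1$. Since $\mathbb E\|P_j\|_{L^2}^2=c_j^2\,\mathbb E_{\rho_*}Q_j(q)$, Lemmas 4 and 5(b) give
$$
\mathbb E\Big[\mathbf 1_\Omega\sum_{j=1}^k\|P_j\|_X\Big]=\tilde O(d^{-\varepsilon/20}).
$$
Hence $\|c_0+G\xi\|_X\le1+d^{-c}$ with high probability. The constant $c_0$ is deterministic and $\xi$ is symmetric, so the same holds for $c_0-G\xi$. Subtracting gives
$$
G\|\xi\|_X\le1+d^{-c}. \tag{16}
$$

**Step 4: adding the target.** Put $K_0=d^{-\varepsilon D}\sqrt{n/d}\ge1$ and $v=\tau\xi+f_*-f_0$. With high probability $\|f_*-f_0\|_n\le d^{-\varepsilon/2}$. Then (16) and Lemma 4 give $G\|v\|_X\le\tau+d^{-c}$ for all $\tau\in[0,1]$.

The function $f_0$ is $K_0$-Lipschitz and $|\mathbb Ef_0|\le2$. By concentration on the sphere, $\max_i|v_i|\le B:=4TK_0$ for all $\tau$, outside an event of negligible probability. Note that $GK_0\le GB\le d^{-\varepsilon D/2}$.

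Realize $v+B$ by a network of depth $1$, width $n+2$ and norm at most $\|v\|_X+B$. Its values on the sample are nonnegative. We may therefore append $D-1$ layers, each with one neuron of weight one, without changing those values or the norm. Add the constant network $-B$, which has width one and norm $B$, and add $f_0$.

The sum takes the values $f_*(x_i)+\tau\xi_i$. Put $a=2/(D+1)\ge1/D$. By Lemma 1,
$$
G\kappa(\theta)\le\big((\tau+d^{-c})^a+2d^{-\varepsilon/2}\big)^{1/a}\le\tau+d^{-c}+CDd^{-\varepsilon/2}.
$$
The last step uses the mean value theorem and $D\le T$. Decreasing $c$ finishes the proof. ∎

### B.4 Proof of Proposition 1

In this proof $C$ depends on $t_0$ and $\alpha$. Put $e_*=(d(2M)^L)^{-\alpha^{-L}}$. Extend each node function of the first type to $[-2,2]^t$ by clipping its arguments.

By [25, Proposition 6] and discretization, a $1$-Lipschitz function on this cube that is bounded by $1$ lies within $\delta\le1$ of a network of depth $1$ and norm at most $(2/\delta)^C$. After mollification, each node of the first type is thus approximated to accuracy $e_*$ with norm at most $(2M/e_*)^C$. The other nodes are represented exactly.

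The errors at successive levels satisfy $e_0=0$ and $e_\ell\le Me_{\ell-1}^\alpha+e_*$. By induction, $e_\ell\le(2M)^\ell e_*^{\alpha^\ell}\le1/d$. In particular, all approximate values stay in $[-2,2]$.

Use one hidden layer for each level, with an additional constant neuron. Each matrix then has Frobenius norm at most $(2MV/e_*)^C$. The resulting network has depth $L+1$ and
$$
\log\kappa\le C\alpha^{-L}L\big(L\log(2M)+\log(Vd)\big).
$$
Each further layer costs a factor $2$, through the identity $t=\sigma(t)-\sigma(-t)$. The stated condition on $n$ now implies Assumption 2. ∎

## Appendix C. Proofs for Section 4

### C.1 Splitting the norm ball

**Lemma 6.** *Let $D\le\log n$. The networks of depth $D$ with $\kappa\le1$ are covered by $\exp(\tilde O(nd^{-\varepsilon/2}))$ deterministic classes $\mathcal C$, each of which satisfies*
$$
\mathbb E\sup_{f\in\mathcal C}\langle\xi,f\rangle_n\le(1+C\omega)G.
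$$

*Proof.* Let $k_-=k-1$ if $n$ is resonant, and $k_-=k$ otherwise. The space $\mathcal P\subset L^2$ of polynomials of degree at most $k_-$ has dimension at most $2nd^{-\varepsilon}$. Let $p_w$ be the projection of $\sigma_w$ onto $\mathcal P$. In the resonant case, $\sigma_w-p_w=\phi_w+c_k(\vartheta)h_k(u\cdot x)$. In both cases, Lemmas 2 and 3 give
$$
\mathbb E\sup_{\|w\|=1}|\langle\xi,\sigma_w-p_w\rangle_n|\le(1+C\omega)G. \tag{17}
$$

**Step 1: the classes.** Normalize a network so that $\|A_0\|_F=1$ and $\|A_\ell\|_F\le1$ for all $\ell$. Write the rows of $A_0$ as $a_mw_m$ with $a_m\ge0$ and $\|w_m\|=1$. Associate with the first layer the operator
$$
\mathsf C=\sum_ma_m^2\,p_{w_m}\otimes p_{w_m}\quad\text{on }\mathcal P.
$$
We dominate $\mathsf C$ by sampling neurons, as in the Nyström method [26]. Put $t=d^{1+\varepsilon/2}/n<1$ and $r=\lceil17T/t\rceil$. Draw $r$ of the vectors $w_m$ independently, with probabilities $a_m^2$. The operators
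$$
(\mathsf C+t)^{-1/2}(p_w\otimes p_w+t)(\mathsf C+t)^{-1/2}
$$
are positive, have mean equal to the identity, and have norm at most $2/t$. By the matrix Chernoff bound [27], their average has an eigenvalue below $1/2$ with probability at most $\dim\mathcal P\cdot e^{-rt/16}<1$.

Some draw therefore satisfies $\mathsf C\preceq\frac2r\sum p_w\otimes p_w+t$. Round its vectors to a fixed $t$-net of the unit sphere, of size at most $n^{d+1}$. We obtain
$$
\mathsf C\preceq\Sigma:=\frac2r\sum_{l=1}^rp_{w_l'}\otimes p_{w_l'}+5t,\qquad \operatorname{tr}\Sigma\le12d^{1-\varepsilon/2}.
$$
There are at most $n^{r(d+1)}=\exp(\tilde O(nd^{-\varepsilon/2}))$ such operators $\Sigma$. Let $\mathcal C_\Sigma$ consist of the normalized networks with $\mathsf C\preceq\Sigma$.

**Step 2: the first layer.** Let $\mathcal U_\ell$ be the class of functions $e\cdot g_\ell(x)$, where $\|e\|\le1$ and $g_\ell$ is the $\ell$th hidden layer of a network in $\mathcal C_\Sigma$. An element of $\mathcal U_1$ has the form
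$$
\sum_me_ma_m(\sigma_{w_m}-p_{w_m})+\sum_me_ma_mp_{w_m}.
$$
Since $\sum_m|e_m|a_m\le1$, the first sum is controlled by (17).

Let $\zeta\in\mathcal P$ represent the functional $p\mapsto\langle\xi,p\rangle_n$, so that $\mathbb E\,\zeta\otimes\zeta=\mathrm{Id}/n$. By Cauchy–Schwarz, the second sum contributes at most $\langle\zeta,\mathsf C\zeta\rangle^{1/2}\le\langle\zeta,\Sigma\zeta\rangle^{1/2}$. The expectation of this bound is at most $\sqrt{\operatorname{tr}\Sigma/n}=\tilde O(d^{-\varepsilon/4}G)$.

**Step 3: the other layers.** By homogeneity and Cauchy–Schwarz, $\mathcal U_{\ell+1}$ lies in the convex hull of $\pm\sigma(\mathcal U_\ell)$. In particular, all these functions have empirical norm at most $R_X=\sup_{\|w\|=1}\|w\cdot\tilde x\|_n$. As $n\ge d$, we have $\mathbb ER_X\le C$ [23].

Condition on the inputs, and put $Z^\pm=\sup_{f\in\mathcal U_\ell}\pm\langle\xi,\sigma(f)\rangle_n$. These two variables have the same law. By the Gaussian Poincaré inequality, their variance is at most $R_X^2/n$. With the Sudakov–Fernique inequality, this gives
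$$
\mathbb E_\xi\sup_{\mathcal U_{\ell+1}}\langle\xi,f\rangle_n\le\mathbb E_\xi\max\{Z^+,Z^-\}\le\mathbb E_\xi\sup_{\mathcal U_\ell}\langle\xi,f\rangle_n+\frac{R_X}{\sqrt n}.
$$
The total increase is at most $CD/\sqrt n=\tilde O(d^{-1/2}G)$. Since $\mathcal C_\Sigma\subset\mathcal U_D$, the lemma follows. ∎

### C.2 Contraction without symmetrization

Symmetrization loses a factor $2$. For monotone contractions, the two-point argument of Ledoux and Talagrand [28] can be applied to selectors in place of signs, which avoids this loss.

**Lemma 7.** *Let $P_n$ be the empirical measure of $n$ independent points with law $P$. Let $\mathcal V$ be a countable class of functions with $Pv=0$. For each $z$, let $\varphi_z:\mathbb R\to[-B,B]$ be nondecreasing and $1$-Lipschitz, depending measurably on $z$. Write $\varphi v$ for the function $z\mapsto\varphi_z(v(z))$. Then*
$$
\mathbb E\sup_{v\in\mathcal V}(P_n-P)\varphi v\le(1+n^{-1/2})\,\mathbb E\sup_{v\in\mathcal V}P_nv+Bn^{-1/2}.
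$$

*Proof.* By monotone convergence we may assume that $\mathcal V$ is finite. Let $\delta$ be Bernoulli with mean $p$. Fix $z$ and a function $A:\mathcal V\to\mathbb R$. If $v$ and $v'$ attain the maximum below for $\delta=1$ and $\delta=0$ respectively, then
$$
\mathbb E_\delta\max_{\mathcal V}\big[A+(\delta-p)\varphi v(z)\big]=pA(v)+(1-p)A(v')+p(1-p)\big(\varphi v(z)-\varphi v'(z)\big).
$$
We claim that this is at most $\mathbb E_\delta\max_{\mathcal V}[A+(\delta-p)v(z)]$. If $v(z)\ge v'(z)$, the claim follows from the Lipschitz property. Otherwise the last term is nonpositive by monotonicity. The expression is then at most $\max A$, and the claim follows from Jensen's inequality.

Take $m\ge n$ independent points and independent selectors $\delta_i$ of mean $p=n/m$. Applying the claim to one coordinate at a time gives
$$
\mathbb E\max_v\sum_{i\le m}(\delta_i-p)\varphi v(z_i)\le\mathbb E\max_v\sum_{i\le m}(\delta_i-p)v(z_i).
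$$
As $m\to\infty$, we have $p\sum_i\varphi v(z_i)\to nP\varphi v$ and $p\sum_iv(z_i)\to0$ in $L^1$. The selected points form an independent sample of random size $\mathsf N$, with $\mathbb E|\mathsf N-n|\le\sqrt n$. So the left side is at least
$$
n\,\mathbb E\max_v(P_n-P)\varphi v-B\sqrt n-o(1).
$$
The right side is $\mathbb ER(\mathsf N)+o(1)$, where $R(j)=\mathbb E\max_v\sum_{i\le j}v(z_i)$. By Jensen's inequality, $R(j)$ is nondecreasing and $R(j)/j$ is nonincreasing. Hence $\mathbb ER(\mathsf N)\le(1+n^{-1/2})R(n)$. ∎

### C.3 Proof of Theorem 2

For a network $f_\theta$ put $r=\chi_T(f_\theta-f_*)$. Let $P$ be the law of $z=(x,\xi)$.

**Step 1: two uniform inequalities.** We claim that, with high probability, all networks with $G\kappa\le2$ and all $\tau\in[0,1]$ satisfy
$$
\langle\xi,r\rangle_n\le G\kappa+C\omega, \tag{18}
$$
$$
P_n\min\{\xi r,\tau\xi^2\}+P(\xi r-\tau\xi^2)_+\le G\kappa+C\omega. \tag{19}
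$$
Fix a class $\mathcal C$ from Lemma 6. Fix $K$ and $\tau$ such that $GK\in[0,2]$ and $\tau\in[0,1]$ are multiples of $1/d$. Apply Lemma 7 to the centered functions $v=\xi(f-f_*)$, $f\in K\mathcal C$, with
$$
\varphi_z(t)=\mathbf 1\{|\xi|\le T\}\min\{\chi_{T|\xi|}(t),\tau\xi^2\}.
$$
We have $|\varphi_z|\le T^2$ and $\chi_{T|\xi|}(v)=\xi r$. The lemma bounds the expected supremum of $(P_n-P)\varphi v$ by $GK+C\omega$.

By McDiarmid's inequality, the supremum exceeds its mean by more than $d^{-\varepsilon/5}$ with probability at most $\exp(-nd^{-2\varepsilon/5}/(2T^4))$. This permits a union bound over all $\mathcal C$, $K$ and $\tau$.

Since $P(\xi r)=0$, we have $P\varphi v=-P(\xi r-\tau\xi^2)_+$ up to a negligible error. On $\Omega$ the indicator equals one at every sample point. Rounding $G\kappa$ and $\tau$ to the grid costs $O(1/d)$. This proves (19). The same argument without the minimum proves (18).

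**Step 2: the values on the sample.** Work on the event of Step 1 intersected with $\Omega$, and put $e=\widehat{\mathcal R}(f_\theta)^{1/2}$. Since $\mathcal E\le4$, we may assume $e\le2$ and $G\kappa\le2$.

As $|\xi_i|\le T$, we have $\|r-\xi\|_n\le e$. Hence $\langle\xi,r\rangle_n\ge1-e-3d^{-1/2}$. By (18), we can choose $C'$ so that
$$
\Delta:=e+G\kappa-1+C'\omega\ge\omega .
$$
We may assume $\Delta\le1$. Put $\tau=(1-e)_+$, so that $G\kappa\le\tau+\Delta$ and $e\le1-\tau+\Delta$. Using (18) again,
$$
\begin{aligned}
\|r-\tau\xi\|_n^2&=\|r-\xi\|_n^2+2(1-\tau)\langle r-\xi,\xi\rangle_n+(1-\tau)^2\|\xi\|_n^2\\
&\le e^2-(1-\tau)^2+C\Delta\le C\Delta .
\end{aligned}
$$

**Step 3: the values off the sample.** Step 2 and Cauchy–Schwarz give $P_n\min\{\xi r,\tau\xi^2\}\ge\tau-C\sqrt\Delta$. By (19) and $\tau\le1$,
$$
P(\xi r-\xi^2)_+\le P(\xi r-\tau\xi^2)_+\le C\sqrt\Delta .
$$
For a fixed value of $r$,
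$$
\mathbb E_\xi(\xi r-\xi^2)_+=\frac1{\sqrt{2\pi}}\int_0^{|r|}t(|r|-t)e^{-t^2/2}\,dt\ge c\min\{1,|r|\}^3 .
$$
Jensen's inequality now gives
$$
\mathcal E(f_\theta)\le4\,\mathbb E_x\min\{1,|r|\}^2\le C\Delta^{1/3}.\qquad∎
$$

### C.4 Proof of Theorem 3

Work on $\Omega$ and on the events of Theorems 1 and 2. Theorem 2 gives $GK(R)\ge(1-\sqrt R)_+-C\omega$.

For the reverse inequality, apply Theorem 1 with $\tau=(1-\sqrt R/\|\xi\|_n)_+$. The resulting network has training error $(1-\tau)^2\|\xi\|_n^2\le R$. Hence
$$
GK(R)\le(1-\sqrt R)_++Cd^{-c}.
$$
This proves part 1.

For a network as in part 2, put $e=\widehat{\mathcal R}(f_\theta)^{1/2}\le1+\delta$. Then
$$
e+G\kappa(\theta)-1\le e-1+(1+\delta)\big((1-e)_++Cd^{-c}\big)\le2\delta+2Cd^{-c}.
$$
Theorem 2 yields $\mathcal E(f_\theta)\le C(\delta+\omega)^{1/3}$. ∎
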